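# Composable Pufferfish Is Blowfish: Composition Forces a Neighbor Relation

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy definition can limit what a Bayesian adversary infers, as Pufferfish does, or it can compare neighboring databases, as differential privacy and Blowfish do. The first kind has a clear meaning on correlated data, and the second kind composes. We determine exactly when the first kind composes. For arbitrary secrets and priors on a finite set of databases, a Pufferfish instantiation satisfies sequential composition if and only if it is *identical* to a neighbor-based definition. The neighbor relation is unique and can be read off the priors. The same characterization holds for concentrated Pufferfish and for Rényi Pufferfish of every order $\alpha\ge1$. If privacy loss grows linearly under repetition only up to a constant factor, the instantiation is equivalent to metric privacy, with a distortion independent of the size of the data. We also settle the conjecture of He, Machanavajjhala and Ding that Blowfish suffices for Pufferfish under public constraints. With full-domain secrets it holds for every system of exact counts. For a single rounded count, no neighbor relation is equivalent to Pufferfish.

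## 1 Introduction

A data publisher needs two things from a privacy definition. It should say what an adversary can learn, and it should allow the losses of separate releases to be added up. Differential privacy provides the second, but its inferential meaning can weaken when records are correlated [14]. The Pufferfish framework [15] provides the first: the publisher lists the secrets and the adversary's possible priors, and the definition bounds the change in the odds of each secret. Pufferfish, however, need not compose. A mechanism can leak nothing in one run and reveal the database in two [1].

He, Machanavajjhala and Ding [12] introduced Blowfish to obtain both properties. Blowfish keeps the form of differential privacy and lets a policy choose the neighboring databases, so it always composes. They conjectured that under public constraints it also implies the matching Pufferfish guarantee.

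Behind this design lies a more basic question. Pufferfish is a much larger class than Blowfish, so one may hope that some well-chosen family of priors gives a new kind of definition that still composes. We show that no such family exists. Earlier work found inequalities of differential privacy type that composing mechanisms must obey [1]. We prove that when an instantiation composes, neighbor inequalities are the *entire* definition.

Our contributions are as follows.

- We characterize the Pufferfish instantiations that compose (Theorem 4.1). They are exactly the neighbor-based ones, and exactly those whose priors satisfy a coupling condition. Passing to concentrated or Rényi privacy does not enlarge this class.
- We prove a version that tolerates constant factors (Theorem 4.5), in which metric privacy [4] replaces neighbors, and a version for infinite domains (Theorem 4.6).
- We settle the conjecture of [12]. With full-domain secrets it holds for all *rectangular* constraints, which include all counts and marginals (Theorem 5.2). Any non-rectangular relation can be used to make it fail by a factor linear in the number of individuals (Theorem 5.3).
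- We show that for a rounded count, no change of neighbor relation restores the equivalence (Theorem 5.4).

**Organization:** Section 2 fixes notation. Section 3 extracts a neighbor relation from a family of priors. Section 4 proves the characterization and compares it with earlier work. Section 5 treats public constraints, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Notation

Let $\mathcal I$ be the set of possible databases. It is finite except in Section 4.3. For a distribution $\mu$ and a function $f$ on $\mathcal I$, we write $\mu(f)$ for the expectation. The point mass at $D$ is $\delta_D$. For a mechanism $M$, we write $M\mu$ for the law of its output on an input drawn from $\mu$, and $F_S(D)=\Pr[M(D)\in S]$. The mechanism $M^k$ makes $k$ independent runs on the same database.

**Definition 2.1 (Pufferfish [15]).** An *instantiation* consists of a set of pairs $(s,s')$ of mutually exclusive statements about the database, and a set of priors $\theta$. Its *conditional pairs* are the pairs $(\theta(\cdot\mid s),\theta(\cdot\mid s'))$, in both orders, for which $\theta(s),\theta(s')>0$. The *loss* $\epsilon(M)\in[0,\infty]$ is the least $\epsilon$ such that
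$$\mu(F_S)\le e^{\epsilon}\,\nu(F_S)$$
for all conditional pairs $(\mu,\nu)$ and all output events $S$.

We assume that at least one conditional pair exists.

**Definition 2.2 (Neighbor-based privacy).** Let $N$ be a symmetric irreflexive relation on $\mathcal I$. The loss $\epsilon^N(M)$ is the least $\epsilon\ge0$ such that $F_S(D)\le e^\epsilon F_S(D')$ for all $(D,D')\in N$ and all $S$.

Blowfish privacy under a policy $P$ is the case $N=N(P)$. Conversely, every $N$ is a Blowfish policy if the database is treated as one tuple and $N$ as the discriminative secret graph.

For $1<\alpha<\infty$, the Rényi divergence is $\mathsf R_\alpha(P\|Q)=\frac1{\alpha-1}\log \mathbb E_Q[(dP/dQ)^\alpha]$, and is infinite unless $P\ll Q$. Order $1$ is relative entropy and order $\infty$ is max-divergence. The Rényi Pufferfish loss [17] and its concentrated version are
$$\epsilon_\alpha(M)=\sup_{(\mu,\nu)}\mathsf R_\alpha(M\mu\|M\nu),\qquad \rho(M)=\sup_{1<\alpha<\infty}\epsilon_\alpha(M)/\alpha .$$
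The first supremum is over conditional pairs, so $\epsilon_\infty=\epsilon$. Taking it over the pairs $(\delta_D,\delta_{D'})$ with $(D,D')\in N$ defines $\epsilon^N_\alpha$ and $\rho^N$.

**Definition 2.3 (Sequential composition).** Let $M_1;M_2$ output $\omega=M_1(D)$ and then $M_2^\omega(D)$, using independent randomness. A loss $\ell$ *composes* if $\ell(M_1;M_2)\le \ell(M_1)+\sup_\omega \ell(M_2^\omega)$ for all such mechanisms.

This is the property proved for Blowfish in [12, Theorem 4.1]. We use the following standard facts.

- **(F1)** The losses $\epsilon^N_\alpha$, $1\le\alpha\le\infty$, and $\rho^N$ compose [3, 12, 16].
- **(F2)** $\mathsf R_\alpha$ is jointly quasi-convex, and is lower semicontinuous under convergence in total variation [9].
- **(F3)** If $e^{-\epsilon}Q\le P\le e^\epsilon Q$, then $\mathsf R_\alpha(P\|Q)\le\alpha\epsilon^2/2$ [3].
- **(F4)** Distributions $\mu,\nu$ on a finite set have a coupling supported on a relation $N$ if and only if $\mu(U)\le\nu(N(U))$ for all $U\subseteq\operatorname{supp}\mu$. Here $N(U)$ is the set of points related to some point of $U$. This is the weighted form of Hall's theorem [22].

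## 3 Prior Driven Neighbors

### 3.1 Linked Databases

Let $\Pi$ be the closure of the set of conditional pairs. By (F2), taking the closure changes none of the losses. The set $\Pi$ is compact and symmetric. Since $\mathcal I$ has finitely many subsets, the two distributions in any pair of $\Pi$ have disjoint supports.

**Definition 3.1 (Linked databases).** Databases $D,D'$ are *linked*, written $(D,D')\in N^*$, if $(\delta_D,\delta_{D'})\in\Pi$.

For a linked pair, some permitted adversary is almost certain that the database is $D$ if one secret holds, and $D'$ if the other holds. Clearly $\epsilon^{N^*}_\alpha\le\epsilon_\alpha$ for every order.

**Example 3.1 (Markov chains).** Let each secret give the value of one of $n\ge2$ records. Let the priors be Markov chains whose initial and transition probabilities are all at least some fixed $c>0$. Every database has probability at least $c^n$, so no two databases are linked.

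**Example 3.2 (Bounded correlation).** Let $D=(x,y)\in\{0,1\}^2$, with secrets $x=0$ and $x=1$. Allow the priors under which the two conditional laws of $y$ are positive and have odds ratio in $[1/e,e]$. The linked pairs are $(0,y),(1,y)$ for $y=0,1$.

### 3.2 Mean Sensitivity

For $f:\mathcal I\to\mathbb R$, define
$$\Delta(f)=\max_{(\mu,\nu)\in\Pi}\big(\mu(f)-\nu(f)\big),\qquad L(f)=\max_{(\mu,\nu)\in\Pi}\log\frac{\mu(e^f)}{\nu(e^f)} .$$
We call $\Delta$ the *mean sensitivity*. It is a seminorm, because $\Pi$ is symmetric. The quantity $L(f)$ is the loss caused by an output whose probability is proportional to $e^{f(D)}$.

For $\max|g|<1$, let $B_g$ be the mechanism that outputs $\pm1$ with probability $(1\pm g(D))/2$. Fix $f$ and a finite $\alpha$. As $\tau\downarrow0$, Taylor expansion gives
$$\epsilon(B_{\tau f})=\tau\Delta(f)+O(\tau^2),\tag{1}$$
$$\mathsf R_\alpha(B_{\tau f}\mu\|B_{\tau f}\nu)=\tfrac\alpha2\tau^2\big(\mu(f)-\nu(f)\big)^2+O(\tau^3),\tag{2}$$
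uniformly in $\mu$ and $\nu$.

## 4 Composable Pufferfish Privacy

### 4.1 Composition

**Theorem 4.1 (Composition forces neighbors).** *For any Pufferfish instantiation on a finite set of databases, the following are equivalent.*

- **(a)** *The loss $\epsilon$ composes.*
- **(b)** *$\epsilon(M^2)\le2\epsilon(M)$ for every $M$ with finite range.*
- **(c)** *$\rho(M^2)\le2\rho(M)$ for every $M$ with finite range.*
- **(d)** *The loss $\epsilon_\alpha$ composes for some $\alpha\in[1,\infty)$.*
- **(e)** *There is a relation $N$ such that $\epsilon(M)=\epsilon^N(M)$ for every $M$.*
- **(f)** *Every pair in $\Pi$ has a coupling supported on linked databases.*

*When they hold, $N=N^*$, and $\epsilon_\alpha=\epsilon^{N^*}_\alpha$ for all $\alpha\in[1,\infty]$.*

Condition (f) mentions no mechanism, so it tests composition from the priors alone. Both examples of Section 3 fail the test. The theorem concerns the definition as a whole. Restricted families of mechanisms may still compose inside other instantiations [1, 20].

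The proof uses three lemmas. The first two hold for any nonempty compact symmetric set $\Pi$ of pairs of distributions on a finite set, even if some pairs have overlapping supports.

**Lemma 4.2.** *Each of (b) and (c) implies that $L(f)\le\Delta(f)$ for all $f$.*

*Proof.* Assume (b), and let $k$ be a large power of two. By iteration and (1),
$$\epsilon(B_{f/k}^{\,k})\le k\,\epsilon(B_{f/k})=\Delta(f)+O(1/k).$$
All $k$ outputs equal $+1$ with probability $2^{-k}(1+f(D)/k)^k$. Hence every $(\mu,\nu)\in\Pi$ satisfies
$$\mu\big((1+f/k)^k\big)\le e^{\Delta(f)+O(1/k)}\,\nu\big((1+f/k)^k\big).$$
Let $k\to\infty$. For (c), see Appendix A. ∎

The next lemma is the main step. It turns this comparison of exponential moments with means into Hall's condition.

**Lemma 4.3.** *Suppose that $L(f)\le\Delta(f)$ for all $f$. Then every pair $(\mu,\nu)\in\Pi$ with disjoint supports has a coupling supported on $N^*$.*

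*Proof.* Let $A$ and $B$ be the supports of $\mu$ and $\nu$. We induct on $|A|+|B|$. If both are singletons, the claim is the definition of $N^*$. Otherwise we verify (F4).

Let $U$ be a nonempty proper subset of $A$. Put $V=N^*(U)\cap B$ and $W=B\setminus V$. Fix $s>0$, and for $t>0$ define
$$f_t=t(\mathbf 1_U-\mathbf 1_B)-s\mathbf 1_W .$$
Since $A$ and $B$ are disjoint, $\mu(e^{f_t})\ge e^t\mu(U)$ and $\nu(e^{f_t})=e^{-t}(\nu(V)+e^{-s}\nu(W))$. The hypothesis gives
$$\Delta(f_t)\ge 2t+c,\qquad c=\log\frac{\mu(U)}{\nu(V)+e^{-s}\nu(W)} .$$

Let $(\mu_t,\nu_t)\in\Pi$ attain $\Delta(f_t)$, and put
$$g_t=(1-\mu_t(U))+(1-\nu_t(B))+\mu_t(B)+\nu_t(U)\ge0 .$$
Then $\Delta(f_t)=2t-tg_t+s(\nu_t(W)-\mu_t(W))$, so
$$c\le -t\,g_t+s\,\nu_t(W).\tag{3}$$
As $c$ does not depend on $t$, this forces $g_t\to0$ as $t\to\infty$. Along a subsequence, $(\mu_t,\nu_t)$ therefore converges to a pair $(\mu',\nu')\in\Pi$ with $\mu'(U)=\nu'(B)=1$.

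This limit has disjoint supports of total size at most $|U|+|B|<|A|+|B|$. By induction it has a coupling on $N^*$, so $\nu'(W)=0$. Now (3) gives $c\le0$. Letting $s\to\infty$ yields $\mu(U)\le\nu(V)$.

It remains to treat $U=A$, that is, to show that every point of $B$ is linked to a point of $A$. If $|B|\ge2$, apply the inequality just proved to the pair $(\nu,\mu)$ and each singleton of $B$. If $|B|=1$, then $|A|\ge2$, and we apply it to $(\mu,\nu)$ and any singleton of $A$. ∎

A single finite Rényi order needs a different argument, which uses the adaptivity in Definition 2.3.

**Lemma 4.4.** *Condition (d) implies (f).*

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.1.* Assume (f). For $(\mu,\nu)\in\Pi$, the coupling expresses $(M\mu,M\nu)$ as a mixture of pairs $(M\delta_D,M\delta_{D'})$ with $(D,D')\in N^*$. By (F2), $\epsilon_\alpha\le\epsilon_\alpha^{N^*}$, so the two losses are equal for every order. With (F1), this gives (c), (d) and (e).

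Next, (e) implies (a) by (F1), and (a) implies (b). Lemmas 4.2 and 4.3 show that each of (b) and (c) implies (f). Lemma 4.4 does the same for (d).

For uniqueness, suppose $(D,D')$ belongs to one of two neighbor relations and not to the other. Let $f(D)=0$, $f(D')=2$, and $f=1$ elsewhere. The mechanism $f+\mathrm{Lap}(1)$ has loss $2$ under the first relation and at most $1$ under the second. ∎

### 4.2 Composition up to a Constant

A publisher may be content if adding up losses is correct within a constant factor. This requirement also determines the form of the definition.

For a metric $d$ on $\mathcal I$, possibly taking the value $\infty$, let $\epsilon^d(M)$ be the least $\epsilon\ge0$ such that $F_S(D)\le e^{\epsilon d(D,D')}F_S(D')$ for all $S$ whenever $d(D,D')<\infty$. This is metric privacy [4].

**Theorem 4.5 (Linear growth forces a metric).** *Let $C\ge1$. Suppose that every mechanism $M$ with two outputs satisfies*
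$$k\,\epsilon(M)/C\ \le\ \epsilon(M^k)\ \le\ C\,k\,\epsilon(M)\qquad\text{for all }k\ge1.$$
*Put $d(D,D')=\sup\{f(D)-f(D'):\Delta(f)\le1\}$. Then every mechanism $M$ satisfies*
$$C^{-2}\,\epsilon^d(M)\le\epsilon(M)\le C^5\,\epsilon^d(M).$$

*Proof.* See Appendix C. ∎

Conversely, $\epsilon^d(M^k)=k\,\epsilon^d(M)$ for every metric $d$. So any instantiation within a constant factor of metric privacy satisfies the hypothesis for some $C$. Unlike in Theorem 4.1, the upper bound alone is not enough.

**Example 4.1.** In Example 3.2, let $u,v$ range over the permitted conditional laws of $y$. For a function $g$ of $y$, put $\psi(g)=\sup|\log(u(e^g)/v(e^g))|$. Reweighting both $u$ and $v$ by $e^g$ preserves their odds ratio, so $\psi$ is subadditive.

Let $m(f)=\max_y|f(0,y)-f(1,y)|$. Then $m(f)\le L(f)$ and $|L(f)-\psi(f(0,\cdot))|\le m(f)$. Hence
$$L\Big(\sum_j f_j\Big)\le\sum_j\big(\psi(f_j(0,\cdot))+m(f_j)\big)\le3\sum_jL(f_j).$$
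Thus mechanisms with finite range compose within a factor of $3$, with zero probabilities handled by a limit. But releasing $y$ exactly has loss $1$, however often it is repeated. So this instantiation is not within a constant factor of any metric definition.

### 4.3 Infinite Domains

Now let $\mathcal I$ be any measurable space, with any family of measurable secret pairs. Priors with densities give no mass to single databases, so we link sets. Call measurable sets $(U,W)$ *linked* if there are conditional pairs $(\mu,\nu)$ for which $\mu(U)$ and $\nu(W)$ are both arbitrarily close to $1$.

**Theorem 4.6.** *Assume (b) or (c). Then $\epsilon(M)\le\epsilon$ if and only if*
$$\inf_{D\in U}F_S(D)\le e^\epsilon\sup_{D'\in W}F_S(D')$$
*for all output events $S$ and all linked $(U,W)$.*

*Proof.* If $\epsilon(M)\le\epsilon$, every conditional pair satisfies $\mu(U)\inf_UF_S\le e^\epsilon(\sup_WF_S+1-\nu(W))$. Necessity follows.

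For sufficiency, fix $S$, $\gamma>0$, and a conditional pair $(\mu,\nu)$ arising from secrets $(s,s')$. Partition $\mathcal I$ into finitely many measurable cells, on each of which $s$ is constant and $F_S$ varies by at most $\gamma$. Project all conditional pairs onto the cells and take the closure. Lemma 4.2 applies to this family, using mechanisms that see only the cell.

The projections of $\mu$ and $\nu$ have disjoint supports, so Lemma 4.3 couples them along linked cells. Averaging over the coupling gives $\mu(F_S)\le e^\epsilon(\nu(F_S)+\gamma)+\gamma$. Let $\gamma\to0$. ∎

### 4.4 Relation to Other Results

**Pufferfish framework [15]:** Kifer and Machanavajjhala characterize *universally* composable priors, which guarantee composition whatever other priors accompany them. Under such a prior each secret determines the database. That notion is too strong to explain differential privacy, which composes because of its family of priors as a whole. Theorem 4.1 characterizes the families.

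**Conditions on mechanisms [1]:** The closest work is by Bai, He, Gu, Kifer and Maeng, who ask what must be added to Pufferfish to obtain composition. For a collection of mechanisms that compose, they bound the output probabilities at each database by a geometric mean over databases with the opposite secret. They show that post-processing singles out the constraints of differential privacy type among these, and they give separate sufficient conditions. Their necessary inequalities depend on the collection and do not imply the Pufferfish guarantee. Theorem 4.1 gives one relation, determined by the priors, whose inequalities are both necessary and sufficient with the same $\epsilon$.

**Couplings [17, 20]:** The Wasserstein mechanism and its Rényi extension use couplings of conditional laws as a sufficient condition for privacy. The step from (f) to (e) is of this kind. Our contribution is the converse: composition forces the couplings to exist. Pierquin et al. [17] identify the lack of an adaptive composition theorem as an obstacle to using Rényi Pufferfish. Theorem 4.1 says exactly which instantiations have the standard one.

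**Other work:** Steinke and Ullman [21] argue through examples that composition is tied to worst-case definitions. Blanc, Pires and Pitassi [2] derive differential privacy from axioms, in the sense of equivalent power on statistical tasks with independent records. Our conclusion is an equality of definitions, and it allows arbitrary correlations. Ghosh and Kleinberg [10] bound the inferential loss of differentially private mechanisms under positive or weak dependence.

## 5 Pufferfish with Constraints

Let $P=(\mathcal T,G,\mathcal I_Q)$ be a Blowfish policy. Here $\mathcal T$ is a finite domain, $G$ is a simple graph on $\mathcal T$, and $\mathcal I_Q\subseteq\mathcal T^n$ is the set of databases satisfying the public constraints. The matching instantiation $\mathrm{Puff}(P)$ has secret pairs $(t_i=x,\ t_i=y)$ for all individuals $i$ and edges $xy$ of $G$. Its priors are all product distributions conditioned on $\mathcal I_Q$. Theorem 4.5 of [12] says that $\mathrm{Puff}(P)$ implies Blowfish privacy, and the converse is conjectured there.

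For the older induced-neighbor definition, [15] proves sufficiency for a single count constraint and shows that it can fail for general constraints. Other neighbor relations for exactly published statistics are proposed in [5].

We recall the neighbors of [12]. Let $T(D,D')$ be the set of changes $(i,D_i,D'_i)$ that follow an edge of $G$. Two databases of $\mathcal I_Q$ are in $N(P)$ if $T(D,D')$ is nonempty and minimal in the following sense. No $D''\in\mathcal I_Q$ has $\emptyset\ne T(D,D'')\subsetneq T(D,D')$, and none has $T(D,D'')=T(D,D')$ while making a proper subset of the tuple changes. (Nonemptiness of $T(D,D'')$ is implicit in [12], since otherwise $D''=D$ would exclude every pair.)

A *hybrid* of $D$ and $D'$ takes each tuple from one of them. It is *proper* if it differs from both. Distinct $D,D'\in\mathcal I_Q$ are *irreducible* if no proper hybrid lies in $\mathcal I_Q$. Let $N^h(P)$ be the set of irreducible pairs with $T(D,D')\ne\emptyset$. For full-domain secrets, where $G$ is complete, $N^h(P)=N(P)$.

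By Theorem 4.1, only $N^*$ can make the two definitions equal. To describe it, encode a database by the indicators of the statements $t_i=x$.

**Lemma 5.1.** *Databases $D,D'$ are linked in $\mathrm{Puff}(P)$ if and only if $T(D,D')\neq\emptyset$ and they are joined by an edge of the polytope $\operatorname{conv}(\mathcal I_Q)$.*

*Proof.* Suppose $\sum_j w_j(t_j)$ is maximized over $\mathcal I_Q$ exactly at $D$ and $D'$, and $D_iD'_i$ is an edge of $G$. Under the priors $p_j\propto e^{\lambda w_j}$, the conditional pair for this secret tends to $(\delta_D,\delta_{D'})$ as $\lambda\to\infty$.

Conversely, a linked pair has a prior and a secret pair $(t_i=x,\ t_i=y)$ with $\mu(D),\nu(D')>1/2$. After a small perturbation, all $p_j$ are positive. Then $\sum_j\log p_j(t_j)$ has unique maximizer $D$ subject to $t_i=x$, and unique maximizer $D'$ subject to $t_i=y$. By changing only the weights of individual $i$, we can make $D$ and $D'$ tie and exceed all other databases. ∎

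### 5.1 Rectangular Constraints

We borrow a notion from the theory of constraint satisfaction [6].

**Definition 5.1 (Rectangular).** A set $R\subseteq\mathcal T^n$ is *rectangular* if, for every split of the coordinates into two blocks,
$$(p,z),\ (p',z),\ (p,z')\in R\quad\Longrightarrow\quad(p',z')\in R .$$

**Example 5.1.** Every system of exact counts, marginals or sums is rectangular. If replacing $p$ by $p'$ preserves the totals in one database, it does so in any other. Cosets of subgroups of $H^n$, for any finite group $H$, are also rectangular. Rectangularity is preserved by conjunction, by fixing coordinates, and by restricting the values of a coordinate.

**Theorem 5.2.** *If $\mathcal I_Q$ is rectangular, then $\mathrm{Puff}(P)$ satisfies the conditions of Theorem 4.1 with $N^*=N^h(P)$. In particular, for full-domain secrets it is identical to Blowfish privacy under $P$.*

*Proof.* See Appendix D. ∎

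Neither restriction in the last sentence can be removed.

**Theorem 5.3.**

1. *Let $R\subseteq\mathcal T^r$ be non-rectangular, and let $k\ge1$. There is a policy with full-domain secrets on at most $(k+1)r$ individuals, whose constraints are copies of $R$ and publicly known records, with the following property. For every $\epsilon>0$, some $(\epsilon,P)$-Blowfish mechanism has Pufferfish loss at least $k\epsilon$.*
2. *Let $G$ be neither complete nor edgeless. There are count constraints under which some $(\epsilon,P)$-Blowfish mechanism has Pufferfish loss $2\epsilon$.*

*Proof.* See Appendix E. ∎

Thus, for full-domain secrets and any class of constraints that is closed under conjunction and contains known records, the conjecture holds exactly when every constraint is rectangular. The failure in part 2 is repaired by using $N^h(P)$ in place of $N(P)$, and by Theorem 4.1 no other relation gives equivalence.

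### 5.2 Applications

#### 5.2.1 Rounded Counts

Publishing a count to the nearest five tells the adversary that it lies in an interval. Here no repair is possible.

**Theorem 5.4.** *Let $\mathcal T=\{0,1\}$ with full-domain secrets, and let $\mathcal I_Q=\{D:l\le\sum_iD_i\le u\}$ for integers $0\le l\le u\le n$. Suppose $u-l\ge2$ and $(l,u)\ne(0,n)$. Then $\mathrm{Puff}(P)$ equals no neighbor-based definition, and none of its losses $\epsilon_\alpha$ or $\rho$ composes.*

*Proof.* By exchanging $0$ and $1$, we may assume $u<n$. Take a prior under which the first three bits are uniform and the others are fixed, with $u-2$ of them equal to $1$. The constraint excludes only the pattern $111$. Let $\mu$ and $\nu$ be the laws given $t_1=1$ and $t_1=0$.

As vectors,
$$100+010=110+000,\quad 100+001=101+000,\quad 100+011=110+001 .$$
So no polytope edge joins $100$ to $010$, $001$ or $011$. By Lemma 5.1, the only point of $\operatorname{supp}\nu$ that can be linked to $100$ is $000$. But $\mu(100)=1/3>1/4=\nu(000)$, so condition (f) fails. ∎

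#### 5.2.2 Differential Privacy with Exact Counts

**Corollary 5.5.** *Let $\mathcal I_Q$ be defined by $q\ge1$ exact counts, and let $\kappa$ be the largest Hamming distance of a pair in $N^h(P)$. The largest loss of an $\epsilon$-differentially private mechanism under $\mathrm{Puff}(P)$ is exactly $\kappa\epsilon$. Moreover $\kappa\le(2q+1)^q$, for any $n$ and any domain.*

*Proof.* The upper bound on the loss follows from Theorem 5.2 and group privacy. For a pair $(D,D')$ attaining $\kappa$, releasing the Hamming distance to $D$ with $\mathrm{Lap}(1/\epsilon)$ noise gives equality.

We bound $\kappa$ as in [8]. The changed tuples alter the counts by vectors in $\{-1,0,1\}^q$ that sum to zero. By the Steinitz lemma [11], these vectors can be ordered so that all partial sums lie in $[-q,q]^q$. The partial sums of lengths $0,\dots,\kappa-1$ are distinct, since a repetition would give a proper hybrid in $\mathcal I_Q$. ∎

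## 6 Conclusions

Blowfish obtains composition by restricting Pufferfish to definitions based on neighbors. We showed that this restriction is forced: every Pufferfish instantiation that composes has that form, in the pure, concentrated and Rényi settings alike. With full-domain secrets and exact counts, the neighbors proposed in [12] are the right ones. With a rounded count, a publisher who wants exact composition must use a definition stricter than the Pufferfish guarantee.

Two questions remain open. Our proof for a single finite Rényi order uses adaptive composition, and we do not know whether non-adaptive composition forces the same conclusion. We also lack a combinatorial description of the individual non-rectangular constraints that satisfy condition (f).

## Appendix

### A Proof of Lemma 4.2 under Condition (c)

Fix $f$, a pair $(\mu,\nu)\in\Pi$, and numbers $a>\Delta(f)$ and $\eta>0$. For $k$ a large power of two, let $M_k$ consist of $k$ runs of $B_{\eta f/\sqrt k}$. By (c), (F3) and (1),
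$$\rho(M_k)\le \tfrac k2\,\epsilon(B_{\eta f/\sqrt k})^2\le\eta^2a^2/2 .$$

Let $X$ be the sum of the outputs divided by $\sqrt k$. For fixed $s$, as $k\to\infty$,
$$\mathbb E[e^{sX}\mid D]=\Big(\cosh\tfrac s{\sqrt k}+\tfrac{\eta f(D)}{\sqrt k}\sinh\tfrac s{\sqrt k}\Big)^k\longrightarrow e^{s^2/2+s\eta f(D)} .$$

Put $\alpha=1+1/(\eta^2a)$ and $\beta=1+\eta^2a$, so that $1/\alpha+1/\beta=1$. Hölder's inequality gives
$$\log\mathbb E_{M_k\mu}e^{sX}\le\frac{\alpha-1}\alpha\,\mathsf R_\alpha(M_k\mu\|M_k\nu)+\frac1\beta\log\mathbb E_{M_k\nu}e^{\beta sX}.$$
The first term on the right is at most $(\alpha-1)\eta^2a^2/2=a/2$. Taking $s=1/\eta$ and letting $k\to\infty$, we obtain
$$\frac1{2\eta^2}+\log\mu(e^f)\le\frac a2+\frac\beta{2\eta^2}+\frac1\beta\log\nu(e^{\beta f}).$$
Since $(\beta-1)/(2\eta^2)=a/2$, this reads $\log\mu(e^f)\le a+\beta^{-1}\log\nu(e^{\beta f})$. Let $\eta\to0$, so that $\beta\to1$, and then let $a\downarrow\Delta(f)$. ∎

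### B Proof of Lemma 4.4

Fix $\alpha\in[1,\infty)$ such that $\epsilon_\alpha$ composes. Let
$$K=\operatorname{conv}\{\mu-\nu:(\mu,\nu)\in\Pi\}.$$
This set is compact and symmetric, and its support function is $\Delta$.

**Step 1: posteriors of a worst pair stay in $K$.** Let $M_1$ have finite range, with all output probabilities positive, and let $(\mu,\nu)\in\Pi$ attain $\epsilon_\alpha(M_1)$. Write $\mu_\omega,\nu_\omega$ for the posteriors after output $\omega$. We claim that $\mu_\omega-\nu_\omega\in K$ for every $\omega$.

Fix an output $\omega_0$ and a mechanism $B_g$, and put $r=\epsilon_\alpha(B_g)<\infty$. Let $h$ equal $c$ on $\operatorname{supp}\mu$ and $-c$ elsewhere. Choose $c\in[0,1)$ so that the two output laws of $B_h$ have divergence $r$. This is possible because that divergence is the same in both directions and varies continuously from $0$ to $\infty$. By quasi-convexity, $\epsilon_\alpha(B_h)\le r$.

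After $M_1$, run $M_2^\omega=B_g$ if $\omega=\omega_0$, and $M_2^\omega=B_h$ otherwise. Put $r_\omega=\mathsf R_\alpha(M_2^\omega\mu_\omega\|M_2^\omega\nu_\omega)$. Since $\mu$ and $\nu$ have disjoint supports, $r_\omega=r$ for all $\omega\ne\omega_0$.

With $p=M_1\mu$ and $q=M_1\nu$, the divergence of the combined output is
$$\frac1{\alpha-1}\log\sum_\omega p(\omega)^\alpha q(\omega)^{1-\alpha}e^{(\alpha-1)r_\omega}$$
for $\alpha>1$, and $\mathsf R_1(p\|q)+\sum_\omega p(\omega)r_\omega$ for $\alpha=1$. If $r_{\omega_0}>r$, this exceeds $\epsilon_\alpha(M_1)+r$, contradicting composition. Therefore
$$\mathsf R_\alpha(B_g\mu_{\omega_0}\|B_g\nu_{\omega_0})\le\epsilon_\alpha(B_g).$$
Take $g=\tau f$ and let $\tau\to0$. By (2), $|\mu_{\omega_0}(f)-\nu_{\omega_0}(f)|\le\Delta(f)$ for every $f$. The claim follows by separation.

**Step 2: exposed points are differences of point masses.** An exposed point of $K$ has the form $\mu-\nu$ with $(\mu,\nu)\in\Pi$. Let $f$ expose it. A pair with disjoint supports is determined by its difference. Hence $(\mu'(f)-\nu'(f))^2$ is maximized over $\Pi$ only at $(\mu,\nu)$ and $(\nu,\mu)$.

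Fix a positive function $w$ on $\mathcal I$. For small $\tau$, let $M_\tau$ output a special symbol $*$ with probability $\tau^3w(D)$, and otherwise run $B_{\tau f}$. The likelihood ratio of $*$ is bounded independently of $\tau$, and the other probabilities change by $O(\tau^3)$. So (2) also holds for $M_\tau$.

Choose a pair in $\Pi$ attaining $\epsilon_\alpha(M_\tau)$, which exists by continuity. Along a sequence $\tau\to0$, these pairs converge to $(\mu,\nu)$ or to $(\nu,\mu)$. Apply Step 1 to the output $*$ and pass to the limit. Since $K$ is closed and symmetric,
$$\frac{w\mu}{\mu(w)}-\frac{w\nu}{\nu(w)}\in K .$$

For $D\in\operatorname{supp}\mu$ and $D'\in\operatorname{supp}\nu$, let $w$ tend to the indicator of $\{D,D'\}$. The supports are disjoint, so $\delta_D-\delta_{D'}\in K$. But
$$\mu-\nu=\sum_{D,D'}\mu(D)\nu(D')(\delta_D-\delta_{D'}),$$
and $\mu-\nu$ is an extreme point of $K$. Thus $\mu$ and $\nu$ are point masses, at linked databases.

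**Step 3: the coupling.** By Straszewicz's theorem [19, Theorem 18.6], a compact convex set in finite dimension is the closed convex hull of its exposed points. So for any $(\mu,\nu)\in\Pi$ there is a distribution $\pi$ on $N^*$ with
$$\mu-\nu=\sum\pi(D,D')(\delta_D-\delta_{D'}).$$
The left side gives mass $1$ to $\operatorname{supp}\mu$ and mass $-1$ to $\operatorname{supp}\nu$. Hence every term of positive weight has $D\in\operatorname{supp}\mu$ and $D'\in\operatorname{supp}\nu$. There is no cancellation, and $\pi$ is a coupling of $\mu$ and $\nu$. ∎

### C Proof of Theorem 4.5

Write $\operatorname{osc}f=\max f-\min f$. Three properties follow directly from the definition of $L$:
$$|L(f)-L(g)|\le\operatorname{osc}(f-g),\qquad L\Big(\log\sum_ie^{f_i}\Big)\le\max_iL(f_i),\qquad\lim_{t\downarrow0}\frac{L(tf)}t=\Delta(f).$$

**Step 1: $L$ is comparable to $\Delta$.** Let $M$ output $1$ with probability $\lambda e^{f(D)}$, and $0$ otherwise. An output of $M^k$ with $j$ ones has log-probability $jf(D)+j\log\lambda+O(k\lambda)$. Letting $\lambda\to0$ in the hypothesis gives
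$$kL(f)/C\le\max_{0\le j\le k}L(jf)\le CkL(f).\tag{4}$$
Put $\tilde L(f)=\max_{0\le t\le1}L(tf)$. Applying (4) to $f/k$ and letting $k\to\infty$ gives
$$\Delta(f)/C\le\tilde L(f)\le C\Delta(f).\tag{5}$$
Rounding a real multiplier down to an integer and using (4), we also get
$$k\Delta(f)/C\le\tilde L(kf)\le CkL(f)+\operatorname{osc}f .$$
Divide by $k$ and let $k\to\infty$. Together with (5), this yields
$$C^{-2}\Delta(f)\le L(f)\le C\Delta(f).\tag{6}$$

**Step 2: maxima and minima.** Let $g=\max_{i\le m}f_i$, where $\Delta(f_i)\le a$ for all $i$. For $t\ge0$ we have $0\le\log\sum_ie^{tf_i}-tg\le\log m$. Hence $L(tg)\le Cta+\log m$. By (5),
$$k\Delta(g)/C\le\tilde L(kg)\le Cka+\log m .$$
Letting $k\to\infty$ gives $\Delta(g)\le C^2a$, independently of $m$. Since $\Delta(-f)=\Delta(f)$, the same bound holds for minima.

**Step 3: the metric.** The function $d$ is symmetric and satisfies the triangle inequality. It is at least $1$ off the diagonal, since an indicator has $\Delta\le1$. Let $\|f\|_d$ be the Lipschitz constant of $f$ over pairs at finite distance. The definition of $d$ gives $\|f\|_d\le\Delta(f)$.

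Conversely, let $a>\|f\|_d$. For any $D,D'$, scaling and shifting a function from the definition of $d$ gives $g_{D,D'}$ that agrees with $f$ at $D$ and $D'$ and has $\Delta(g_{D,D'})\le a$. As in the lattice proof of the Stone–Weierstrass theorem,
$$f=\max_D\min_{D'}g_{D,D'} .$$
Applying Step 2 twice gives $\Delta(f)\le C^4a$. With (6),
$$C^{-2}\|f\|_d\le L(f)\le C^5\|f\|_d .$$
Finally, $\epsilon(M)$ and $\epsilon^d(M)$ are the suprema of $L(f)$ and $\|f\|_d$, respectively, over the functions $f=\log(F_S+\gamma)$ with $S$ an output event and $\gamma>0$. ∎

### D Proof of Theorem 5.2

For one count, the coupling we need goes back to Efron's monotonicity theorem [7]. The general proof uses two familiar devices. The first conditions two samples on their unordered pairs of coordinates, as in the proof of the van den Berg–Kesten–Reimer inequality [18]. The second intersects a set with its translates, as in [13].

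Call $x,y\in X\subseteq\{0,1\}^m$ *partners in $X$* if $(x,y)$ is the only pair in $X\times X$ with difference $x-y\in\mathbb Z^m$. If $X$ has one element, that element is its own partner.

**Lemma D.1.** *If $X\subseteq\{0,1\}^m$ is rectangular, some permutation $\sigma$ of $X$ sends every element to a partner.*

*Proof.* We induct on $m$, the case $m=0$ being trivial. By Hall's theorem, it suffices to show $|U|\le|V|$, where $U\subseteq X$ is nonempty and $V$ is the set of partners of its elements.

First, $V$ is nonempty. Given $x$, choose $y\in X$ at maximum Hamming distance from it. Write $x=(p,z)$ and $y=(\bar p,z)$, where the bar denotes complement. Another pair with the same difference would be $(p,z'),(\bar p,z')$ with $z'\ne z$. Then $(\bar p,z')$ would be farther from $x$ than $y$ is. So $y$ is a partner of $x$.

Now let $v\in\{-1,0,1\}^m$ be nonzero. On its support, write $v=p-\bar p$ with $p$ a $0/1$ vector. For $Y\subseteq X$, put
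$$Y_v=\{z:(p,z)\in Y\text{ and }(\bar p,z)\in Y\}.$$
Counting ordered pairs by their difference gives $\sum_{v\neq0}|Y_v|=|Y|(|Y|-1)$. The set $X_v$ is rectangular and has fewer coordinates than $X$.

Let $z\in U_v$, and let $z'$ be a partner of $z$ in $X_v$. We claim that $(p,z)$ and $(\bar p,z')$ are partners in $X$. Any pair with the same difference has the form $(p,w),(\bar p,w')$ with $w-w'=z-z'$. Since $(p,z),(\bar p,z)\in X$, rectangularity gives $(\bar p,w),(p,w')\in X$. Thus $w,w'\in X_v$, and so $(w,w')=(z,z')$. This proves the claim.

In the same way, $(\bar p,z)$ and $(p,z')$ are partners in $X$. Hence $z'\in V_v$, and the induction hypothesis for $X_v$ gives $|U_v|\le|V_v|$. Summing over $v$ yields $|U|(|U|-1)\le|V|(|V|-1)$. As $V$ is nonempty, $|U|\le|V|$. ∎

*Proof of the theorem.* Fix a prior with factors $p_j$ and a secret pair $(t_i=x,\ t_i=y)$, with conditional pair $(\mu,\nu)$. Draw $D\sim\mu$ and $D'\sim\nu$ independently, and condition on all the sets $\{D_j,D'_j\}$. The hybrids of $D$ and $D'$ form a cube in which $D'=\bar D$.

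The part of $\mathcal I_Q$ in this cube is closed under complement. Indeed, suppose $D=(p,z)$, $D'=(p',z')$, and the hybrid $(p',z)$ lies in $\mathcal I_Q$. Then rectangularity puts $(p,z')$ in $\mathcal I_Q$. The same argument applies to the hybrids of any two databases of $\mathcal I_Q$.

Let $X$ be the set of points $E$ of the cube with $E\in\mathcal I_Q$ and $E_i=x$. It is rectangular. The weight $\prod_jp_j(E_j)p_j(\bar E_j)$ is the same for all $E$, so $D$ is conditionally uniform on $X$. With $\sigma$ from Lemma D.1, $\sigma(D)$ is also conditionally uniform on $X$. Therefore $\big(D,\overline{\sigma(D)}\big)$ is a coupling of $\mu$ and $\nu$.

We show that the coupled pair is irreducible. Put $E=\sigma(D)$. The databases $D$ and $\bar E$ differ exactly on the set $J$ of cube coordinates where $D$ and $E$ agree, and $i\in J$. Suppose they have a proper hybrid in $\mathcal I_Q$. Their complementary hybrid is then in $\mathcal I_Q$ as well. So there is a nonempty $S\subseteq J\setminus\{i\}$ such that flipping the coordinates in $S$ keeps both $D$ and $\bar E$ in $\mathcal I_Q$. By closure under complement, it also keeps $E$ in $\mathcal I_Q$.

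The flipped versions of $D$ and $E$ lie in $X$. They have the same difference as $D$ and $E$, which agree on $S$. This contradicts the choice of $\sigma$.

The coupled pair changes $t_i$ from $x$ to $y$, so it lies in $N^h(P)$. Taking limits, every pair in $\Pi$ has a coupling on $N^h(P)$. In particular, $N^*\subseteq N^h(P)$.

Conversely, let $(D,D')\in N^h(P)$, and make each tuple uniform on $\{D_j,D'_j\}$. After conditioning on $\mathcal I_Q$, only $D$ and $D'$ remain, and a secret pair separates them. So they are linked. Thus $N^*=N^h(P)$, and condition (f) holds. ∎

### E Proof of Theorem 5.3

**Part 1.** Choose $(p,z),(p',z),(p,z')\in R$ with $(p',z')\notin R$, minimizing the Hamming distance from $(p,z)$ to $(p',z')$.

No proper hybrid $p''$ of $p$ and $p'$ has $(p'',z)\in R$. Otherwise, minimality applied to $(p,z),(p'',z),(p,z')$ would give $(p'',z')\in R$. Applied again to $(p'',z),(p',z),(p'',z')$, it would give $(p',z')\in R$. Likewise, no proper hybrid $z''$ of $z$ and $z'$ has $(p,z'')\in R$.

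Introduce $r$ individuals whose records are publicly known to be $(p,z)$. They supply all constants below, including the coordinates on which $(p,z)$ and $(p',z')$ agree. We drop those coordinates from the notation. Then $p,p'$ differ in every coordinate, as do $z,z'$, and both blocks are nonempty.

Add a block $Y$ of individuals with the shape of $p$, and blocks $Z_1,\dots,Z_k$ with the shape of $z$. Impose
$$(Y,z)\in R,\qquad(p,Z_j)\in R,\qquad(Y,Z_j)\in R\qquad(1\le j\le k).$$
There are at most $(k+1)r$ individuals. Let $f$ count the indices $j$ with $Z_j\ne z$.

Resetting any one $Z_j$ to $z$ preserves the constraints. If $D,D'$ are irreducible and $f(D)>f(D')$, some block equals $z$ in $D'$ but not in $D$. Resetting it in $D$ gives a hybrid in $\mathcal I_Q$, which must be $D'$. So $f$ changes by at most $1$ between neighbors, and $f+\mathrm{Lap}(1/\epsilon)$ is $(\epsilon,P)$-Blowfish private.

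Now let each individual in $Y$ be uniform on its values in $p$ and $p'$. Let each individual in each $Z_j$ take its value from $z$ with probability $\gamma$, and from $z'$ otherwise. Given the constraints, $Y\in\{p,p'\}$ and $Z_j\in\{z,z'\}$. The value of any one individual in $Y$ therefore determines $Y$.

If $Y=p'$, then $f=0$. If $Y=p$, then $f=k$ with probability tending to $1$ as $\gamma\to0$. The output is at least $k$ with probability $\frac12e^{-\epsilon(k-f)}$, so the likelihood ratio of this event tends to $e^{k\epsilon}$.

**Part 2.** Since $G$ is neither complete nor edgeless, some vertex $b$ has a neighbor $a$ and a non-neighbor $c\ne b$. Take two individuals. Publish that exactly one has value $b$, and that none has a value outside $\{a,b,c\}$. Then $\mathcal I_Q=\{ab,ba,cb,bc\}$.

We have $\emptyset\ne T(ab,bc)\subsetneq T(ab,ba)$, so $(ab,ba)\notin N(P)$. By symmetry, $(ba,ab)\notin N(P)$. Let $f(ab)=0$, $f(ba)=2$, and $f=1$ otherwise. Then $f+\mathrm{Lap}(1/\epsilon)$ is $(\epsilon,P)$-Blowfish private. Under the uniform prior on $\{a,b\}^2$, only $ab$ and $ba$ satisfy the constraints, and the Pufferfish loss is $2\epsilon$. ∎
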